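\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\rho}{\varrho}
\newcommand{\true}{\mathsf{t}}
\newcommand{\false}{\mathsf{f}}
\newcommand{\emap}{[\,]}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\prv}{{\bullet}}
\newcommand{\freeze}{{\downarrow^{r}}x.\,}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\ptp}{\mathit{tp}}
\newcommand{\pgap}{\overline{\mathit{tp}}}
\newcommand{\pmc}{\mathit{mc}}
\newcommand{\padj}{\mathit{adj}}
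\newcommand{\val}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\MTLd}{\textup{MTL}$^{\downarrow}$}
\newcommand{\Mon}{\textup{\textsf{MonitorMTL}}$^{\downarrow}$}
\newcommand{\PT}{\textsf{PropagateTruthValue}}
\newcommand{\PD}{\textsf{PropagateDataValue}}
\newcommand{\kw}[1]{\textbf{#1}}
\newcommand{\exend}{\hfill$\lhd$}

\title{A Short Correctness Proof for Monitoring\\ Out-of-order Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the monitor of Basin, Klaedtke, and
Z\u{a}linescu for MTL with freeze quantifiers is observationally sound
and complete. We read each formula that the monitor stores as a
statement about all refinements of its current knowledge. Every state
update then replaces equals by equals, which gives soundness.
Completeness follows from a local check of the propagation and one
structural induction. The proof covers all closed formulas and all
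valid observation sequences. Apart from a misprinted index, it needs
one correction to the published algorithm: a certain tautology, which
arises only for the connectives ``next'' and ``previous,'' must not be
simplified to true. We show that the theorem fails without this
correction.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A monitor for a distributed system learns about the system's actions
through a network, which may delay, permute, or drop messages. What the
monitor knows is therefore a sequence of time points with gaps between
them. \citet{BKZ19} call such a sequence an \emph{observation}. They
interpret \MTLd, metric temporal logic with freeze quantifiers, over
observations in Kleene's three-valued logic, and they give an
incremental monitoring algorithm, \Mon. Their main theorem
(Theorem~5.4) states that this algorithm is observationally sound and
complete: it reports a Boolean value for a time point only if, and as
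soon as, the three-valued semantics yields that value.

The algorithm's state is a circuit whose gates are propositional
formulas. The published proof describes this state in terms of the
current observation. It translates the semantics into propositional
formulas, defines which valuations are relevant, and analyzes how
relevance changes. It then shows by nested inductions that the relevant
gates exist and are equivalent to the translations (their Lemmas~5.2
and 5.6--5.8). Since the description changes with every message, it has
to be reestablished after every message.

In this paper, we use an invariant that a message cannot disturb. We
give each gate a meaning in \emph{every refinement} of the current
observation, and require this meaning to be the truth value of the
gate's subformula. For the initial gates, this is just the definition
of the semantics. Receiving a message, passing to a subinterval, and
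freezing a data value each leave fewer cases in which the requirement
must hold. Splitting a gap is the distributive law, and removing a gap
evaluates an empty disjunction or conjunction. For completeness, we do
not have to know which gates the monitor stores. It suffices that no
gate is left waiting for an input that is missing or already decided.

Our contributions are twofold. First, we prove the theorem for the full
logic directly from the definitions. We need no translation lemma, no
relevant valuations, and no monotonicity theorem for the semantics.
Second, we correct one detail of the algorithm. Its constancy test,
taken literally, accepts a tautology whose three-valued truth value is
unknown, and this can produce an observationally unsound verdict. Our
theorem is about the algorithm that leaves this tautology alone. The
correction has no effect on formulas without ``next'' and ``previous.''

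We proceed as follows. Section~\ref{sec:prelim} recalls the logic and
Section~\ref{sec:monitor} the monitor. Section~\ref{sec:correct}
contains the proof. In Section~\ref{sec:code}, we check our presentation
of the monitor against the published pseudocode and justify the
correction. Sections~\ref{sec:related} and~\ref{sec:concl} review
related work and conclude.

\section{Preliminaries}
\label{sec:prelim}

In this section, we recall the definitions of \citet{BKZ19} in a
compact notation.

\subsubsection*{Truth Values.}

The truth values are the Boolean values $\false$ and $\true$, and the
value $\bot$ (unknown). The operators $\wedge$ and $\vee$ are minimum
and maximum in the chain $\false<\bot<\true$, negation swaps $\true$
and $\false$ and fixes $\bot$, and $a\to b$ stands for $\neg a\vee b$.
The empty disjunction is $\false$ and the empty conjunction is $\true$.
If two expressions built from variables, $\false$, $\true$, $\wedge$,
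and $\vee$ agree on Boolean arguments, then they agree on all
arguments. To see this, round $\bot$ once down and once up; both
roundings preserve $\wedge$ and~$\vee$.

\subsubsection*{Formulas.}

The formulas of \MTLd{} are
\[
  \gamma ::= \true \mid p(\bar x) \mid \freeze\gamma \mid \neg\gamma
  \mid \gamma\vee\gamma \mid \nxt_I\gamma \mid \prv_I\gamma
  \mid \gamma\until_I\gamma \mid \gamma\since_I\gamma\,,
\]
where $p$ is a predicate symbol, $x$ a variable, $\bar x$ a tuple of
variables, $r$ a register, and $I\subseteq\mathbb{Q}_{\geq0}$ a nonempty
interval. We fix a closed formula $\phi$ and identify its subformulas
with the positions in its syntax tree. Like Basin et al., we assume
without loss of generality that $\phi$ is not atomic and freezes no
variable twice. A \emph{valuation} is a partial function from variables
to data values. We write $\emap$ for the empty valuation and
$\nu\sqsubseteq\mu$ if $\mu$ extends $\nu$.

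\subsubsection*{Observations.}

An \emph{observation} is a finite increasing sequence of disjoint
intervals, its \emph{letters}. A letter $J$ carries a partial
interpretation $\sigma_J$ of the predicate symbols and a partial
assignment $\rho_J$ of data values to registers. It is \emph{blank} if
both are empty. Singleton letters are \emph{time points} and all other
letters are \emph{gaps}. Observations are generated from $w_0$, which
consists of the blank letter $[0,\infty)$, by the following
transformations.
\begin{description}
\item[\textnormal{(T1)}] A gap $K$ is split at $\tau\in K$ into the
  blank \emph{pieces} $L=K\cap[0,\tau)$, $T=\{\tau\}$, and
  $R=K\cap(\tau,\infty)$. If $\tau=0$, the empty piece $L$ is left out.
\item[\textnormal{(T2)}] A bounded gap $K$ is removed.
\item[\textnormal{(T3)}] At a time point $T$, either $\sigma_T$ is
  extended (T3.1) or $\rho_T$ is extended (T3.2).
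\end{description}
No two gaps are ever neighbors. We write $w\sqsubseteq u$, and say that
$u$ \emph{refines} $w$, if zero or more transformations lead from $w$
to $u$. In this case, each letter of $u$ lies within a letter of $w$,
and each time point of $w$ is a time point of $u$ with at least the
same information.

\subsubsection*{Three-valued Semantics.}

Let $J$ and $K$ be letters of $w$, and let $I$ be the interval of the
temporal connective at hand. The value $\tp(K)$ is $\true$ for a time
point and $\bot$ for a gap. The value $\mc(J,K)$ is $\true$ if all
distances $|\tau-\tau'|$ with $\tau\in J$ and $\tau'\in K$ lie in $I$,
$\false$ if none does, and $\bot$ otherwise. A Boolean value of $\mc$
is thus inherited by subintervals. Finally,
\[
  \adj_w(J,K):=\begin{cases}
    \neg\tp(J) & \text{if $J=K$ and $I\neq\{0\}$,}\\
    \tp(J)\wedge\tp(K) & \text{if $J$ and $K$ are neighbors,}\\
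    \neg\tp(M) & \text{if $M$ is the only letter between $J$ and $K$,}\\
    \false & \text{otherwise.}
  \end{cases}
\]
The truth value $\val{p(\bar x)}{w,J,\nu}$ tells whether
$\nu(\bar x)\in\sigma_J(p)$ if both sides are defined, and is $\bot$
otherwise. The constant $\true$ and the connectives $\neg$ and $\vee$
are interpreted as above, and
\begin{align*}
  \val{\freeze\alpha}{w,J,\nu} &:= \val{\alpha}{w,J,\nu[x\mapsto\rho_J(r)]}\,,\\
  \val{\nxt_I\alpha}{w,J,\nu} &:= \bigvee_{K\geq J}
    \big(\adj_w(J,K)\wedge\mc(J,K)\wedge\val{\alpha}{w,K,\nu}\big)\,,\\
  \val{\alpha\until_I\beta}{w,J,\nu} &:= \bigvee_{K\geq J}
    \Big(\tp(K)\wedge\mc(J,K)\wedge\val{\beta}{w,K,\nu}\wedge
    \bigwedge_{J\leq M<K}\big(\tp(M)\to\val{\alpha}{w,M,\nu}\big)\Big)\,.
\end{align*}
Here $\nu[x\mapsto\rho_J(r)]$ is undefined at $x$ if $\rho_J(r)$ is
undefined. The clauses for $\prv_I$ and $\since_I$ result from
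reversing the order of the letters. None of our arguments depends on
the direction of time, so we write them down for $\nxt_I$ and
$\until_I$ only.

\subsubsection*{Correctness Requirements.}

The input of a monitor is a \emph{valid observation sequence}
$w_0,w_1,\dots$, in which each observation strictly refines the
preceding one. In iteration $i$, the monitor processes the
transformations that lead to $w_i$ and outputs \emph{verdicts}
$(\tau,c)$, with $c$ Boolean. It is \emph{observationally sound} if,
for each verdict $(\tau,c)$ of iteration $i$, $\{\tau\}$ is a time point
of $w_i$ and $\val{\phi}{w_i,\{\tau\},\nu}=c$ for all $\nu$. It is
\emph{observationally complete} if, whenever
$\val{\phi}{w_i,\{\tau\},\nu}$ is Boolean at a time point $\{\tau\}$ of
$w_i$, it has output a verdict for $\tau$ by the end of iteration $i$.
As $\phi$ is closed, these values do not depend on $\nu$.

\section{The Monitor}
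\label{sec:monitor}

In this section, we describe \Mon. It handles one transformation at a
time. From now on, $w$ is the current observation, which already
includes the transformation being handled.

\subsection{Monitor State}
\label{sec:state}

A \emph{node} is a proposition $\gamma^{J,\nu}$, where $\gamma$ is a
subformula of $\phi$, $J$ an interval, and $\nu$ a valuation. We say
that the node is \emph{at} $J$. For finitely many nonatomic nodes
$n=\gamma^{J,\nu}$, the monitor stores a formula $\mathsf{gate}(n)$,
which is built from \emph{parts} with $\wedge$ and $\vee$.

Parts have \emph{slots} $a$ and $b$ for the direct subformulas $\alpha$
and $\beta$ of $\gamma$. A slot holds a node of its subformula or a
Boolean constant. The gates for $\neg\alpha$, $\alpha\vee\beta$, and
$\freeze\alpha$ are $\neg a$, $a\vee b$, and $a$. Their parts are their
literals, and their nodes are at $J$. The parts for
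$\alpha\until_I\beta$ are \emph{anchors} $A_K$ and \emph{continuations}
$C_K$, and the parts for $\nxt_I\alpha$ are called $N_K$. Here
$K\geq J$, the nodes in the slots are at $K$, and
\begin{gather*}
  A_K(a,b):=\ptp^K\wedge\pmc^{J,K}\wedge b\wedge(\pgap^K\to a)\,,\qquad
  C_K(a):=\ptp^K\to a\,,\\
  N_K(a):=\padj^{J,K}\wedge\pmc^{J,K}\wedge a\,.
\end{gather*}
The symbols $\ptp^K$, $\pgap^K$, and $\pmc^{J,K}$ are auxiliary
propositions. A part is \emph{formed for} an observation $v$, in which
$J$ and $K$ must be letters, as follows. We take for $\padj^{J,K}$ the
expression that defines $\adj_v(J,K)$, with each $\tp(M)$ written as
$\ptp^M$. We then set $\ptp^M:=\true$ and $\pgap^M:=\false$ for time
points $M$, and $\pmc^{J,K}:=\mc(J,K)$ if this value is Boolean.

After every change, a gate is \emph{simplified} in two steps.
\begin{description}
\item[\textnormal{(S1)}] The constants inside each part are folded
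  away. Table~\ref{tab:fold} lists the cases in which a part of a
  temporal gate thereby becomes a constant.
\item[\textnormal{(S2)}] The other parts are regarded as independent
  variables. Those on which the gate does not depend are replaced by
  constants, and all constants are folded away.
\end{description}
A simplified gate is either a constant or a constant-free combination
of nonconstant parts. The slots of a nonconstant part can still be read
off, except for the slot $a$ of an anchor at a time point, which will
play no role.

\begin{table}[t]
\centering
\caption{When a part formed for $v$ folds to a constant.}
\label{tab:fold}
\smallskip
\begin{tabular}{l|l|l}
 & $\false$ iff & $\true$ iff\\ \hline
$A_K(a,b)$ & $\mc(J,K)$ or $b$ is $\false$
           & $\tp(K)$, $\mc(J,K)$, and $b$ are $\true$\\
$C_K(a)$   & $\tp(K)$ is $\true$ and $a$ is $\false$ & $a$ is $\true$\\
$N_K(a)$   & $\adj_v(J,K)$, $\mc(J,K)$, or $a$ is $\false$
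           & $\adj_v(J,K)$, $\mc(J,K)$, and $a$ are $\true$
\end{tabular}
\end{table}

The \emph{value in $w$} of a node $\gamma^{J,\nu}$ is
$\val{\gamma}{w,J,\nu}$. A node is \emph{decided as} $c$ if it is atomic
with the Boolean value $c$ in $w$, or if it has the constant gate $c$.
It is \emph{open} if it is atomic with the value $\bot$ in $w$, or if it
has a nonconstant gate.

\subsection{State Updates}
\label{sec:updates}

\begin{figure}[t]
\small
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\=\kill
\kw{procedure} \textsf{Init}\\
\>\kw{foreach} nonatomic subformula $\gamma$, top down, \kw{do}\\
\>\>give $n:=\gamma^{[0,\infty),\emap}$ its initial gate; \PT$(n)$\\[4pt]
\kw{case} (T1), splitting $K$ at $\tau$:\\
\>\kw{foreach} $\mathsf{gate}(\gamma^{K,\nu})$ and piece $K'$ of $K$ \kw{do}
  $\mathsf{gate}(\gamma^{K',\nu}):=\mathsf{gate}(\gamma^{K,\nu})$\\
\>delete the gates at $K$; \PT$(\phi^{\{\tau\},\emap})$\\
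\>\kw{foreach} $n$ whose gate contains a proposition with the interval $K$, top down, \kw{do}\\
\>\>refine $\mathsf{gate}(n)$; \PT$(n)$\\[4pt]
\kw{case} (T2), removing $K$:\\
\>\kw{foreach} $n$ not at $K$ whose gate contains $\ptp^K$ \kw{do}\\
\>\>replace $\ptp^K$ by $\false$ in $\mathsf{gate}(n)$; \PT$(n)$\\
\>delete the gates at $K$\\[4pt]
\kw{case} (T3.1), extending $\sigma_T$:\\
\>\kw{foreach} atomic node $m$ at $T$ that occurs in a gate \kw{do} \PT$(m)$\\[4pt]
\kw{case} (T3.2), extending $\rho_T$:\\
\>\kw{foreach} subformula $\freeze\alpha$ for which $d:=\rho_T(r)$ is newly defined \kw{do}
  \quad\# \emph{one pass}\\
\>\>\kw{foreach} $m=\alpha^{T,\nu}$ that occurs in a gate at the start of the pass \kw{do}\\
\>\>\>rename $m$ to $m[x\mapsto d]$ in that gate; \PD$(m,x,d)$\\[4pt]
\kw{procedure} \PT$(m)$\\
\>\kw{if} $m$ is decided as $c$ \kw{then}\\
\>\>\kw{if} $m$ is a node of $\phi$ at a time point $\{\tau\}$ \kw{then} output $(\tau,c)$\\
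\>\>\kw{foreach} $n$ whose gate contains $m$ \kw{do}\\
\>\>\>replace $m$ by $c$ in $\mathsf{gate}(n)$; \PT$(n)$\\[4pt]
\kw{procedure} \PD$(n,x,d)$\\
\>$n':=n[x\mapsto d]$\\
\>\kw{if} $n'$ is atomic or has a gate \kw{then} \PT$(n')$\\
\>\kw{else}\\
\>\>$\mathsf{gate}(n'):=\mathsf{gate}(n)$ with each node $m$ renamed to $m[x\mapsto d]$\\
\>\>\PT$(n')$\\
\>\>\kw{foreach} such $m$ with $m[x\mapsto d]$ in $\mathsf{gate}(n')$ \kw{do} \PD$(m,x,d)$
\end{tabbing}
\caption{The algorithm \Mon. For $m=\gamma^{J,\nu}$, we write
  $m[x\mapsto d]$ for $\gamma^{J,\nu[x\mapsto d]}$.}
\label{fig:monitor}
\end{figure}

Figure~\ref{fig:monitor} shows the algorithm. The \emph{initial gate} of
a subformula is $\neg a$, $a\vee b$, $a$, $A_{[0,\infty)}(a,b)$, or
$N_{[0,\infty)}(a)$, according to its connective. The slots hold the
nodes at $[0,\infty)$ with the empty valuation, except that a slot for
the formula $\true$ holds the constant $\true$.

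After $K$ is split, a gate at $J$ is \emph{refined} as follows. In a
nontemporal gate, the nodes are moved from $K$ to $J$. In a temporal
gate, we substitute
\begin{equation}
\label{eq:split}
\begin{aligned}
  A_K&\mapsto A_L\vee\big(C_L\wedge(A_T\vee(C_T\wedge A_R))\big)\,,\\
  C_K&\mapsto C_L\wedge C_T\wedge C_R\,,\\
  N_K&\mapsto N_L\vee N_T\vee N_R\,,
\end{aligned}
\end{equation}
and form all parts anew for $w$. The parts on the right inherit the
slots of the part on the left, with the nodes moved to the respective
piece. A piece that is empty or precedes $J$ is \emph{omitted}: it
contributes $\false$ for $A$ and $N$, and $\true$ for $C$.

All procedures terminate, since truth values only move up the syntax
tree and data values only move down. We also record what the algorithm
does to valuations.
\begin{description}
\item[\textnormal{(V)}] The valuation of a node defines only variables
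  that are frozen strictly above its subformula. The nodes in
  $\mathsf{gate}(\gamma^{J,\nu})$ have the valuation $\nu$ or, if
  $\gamma=\freeze\alpha$, possibly $\nu[x\mapsto\rho_J(r)]$. In a call
  \PD$(n,x,d)$, the valuation of $n$ does not define $x$.
\end{description}
Indeed, valuations change only in a pass of (T3.2). A pass adds its
variable $x$, which no other quantifier freezes, to the nodes in its
quantifier's gates at $T$. Below the quantifier, it adds $x$ to a
copied gate and to that gate's nodes alike.

\section{Correctness}
\label{sec:correct}

We now prove the main theorem.

\begin{theorem}
\label{thm:main}
The algorithm \Mon, with gates simplified by \textup{(S1)} and
\textup{(S2)}, is observationally sound and complete for every closed
formula and every valid observation sequence.
\end{theorem}

This simplification differs from the published one only in that
$\ptp^K\vee\neg\ptp^K$ does not count as a constant; see
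Section~\ref{sec:code}. The proof rests on two invariants.

\begin{definition}
\label{def:faithful}
A \emph{context} of a node $\gamma^{J,\nu}$ is a triple $(u,H,\mu)$,
where $w\sqsubseteq u$, $H\subseteq J$ is a letter of $u$, and
$\nu\sqsubseteq\mu$. The \emph{meaning} of the node's gate in this
context is as follows.

Let $\mu':=\mu[x\mapsto\rho_H(r)]$, with $\rho_H$ taken from $u$, if
$\gamma=\freeze\alpha$, and let $\mu':=\mu$ otherwise. For a slot $a$
for $\alpha$ and a letter $X$ of $u$, let $a(X)$ be the slot's constant
if it holds one, and $\val{\alpha}{u,X,\mu'}$ otherwise. We define
$b(X)$ likewise. In a nontemporal gate, $a$ and $b$ mean $a(H)$ and
$b(H)$. In a temporal gate, with $K^*$ the set of the letters
$X\subseteq K$ of $u$ with $X\geq H$,
\begin{align*}
  A_K(a,b)\quad&\text{means}\quad
    \bigvee_{X\in K^*}\Big(\tp(X)\wedge\mc(H,X)\wedge b(X)\wedge
    \bigwedge_{Y\in K^*,\,Y<X}\big(\tp(Y)\to a(Y)\big)\Big)\,,\\
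  C_K(a)\quad&\text{means}\quad
    \bigwedge_{Y\in K^*}\big(\tp(Y)\to a(Y)\big)\,,\\
  N_K(a)\quad&\text{means}\quad
    \bigvee_{X\in K^*}\big(\adj_u(H,X)\wedge\mc(H,X)\wedge a(X)\big)\,.
\end{align*}
The gate is \emph{faithful} if it means $\val{\gamma}{u,H,\mu}$ in every
context $(u,H,\mu)$ of its node.
\end{definition}

Note that $J$ and $K$ need not be letters of $w$. The definition
therefore also applies in the middle of an update.

\begin{example}
Let $w$ end with the time point $\{1\}$, at which $p$ is true and $q$ is
false, followed by the gap $K=(1,\infty)$. The gate of
$p\until_{[0,\infty)}q$ at $\{1\}$ is $A_K(p^{K,\emap},q^{K,\emap})$. We
read it as ``$q$ holds at some time point in $K$, and $p$ holds at all
earlier time points in $K$.'' This remains the right condition whatever
the monitor later learns about~$K$.\exend
\end{example}

\begin{definition}
\label{def:settled}
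The monitor's state is \emph{settled} if the following conditions hold.
\begin{enumerate}
\item[(i)] For each letter $J$ of $w$, the node $\phi^{J,\emap}$ has a
  gate. If this gate is constant and $J=\{\tau\}$, then a verdict for
  $\tau$ has been output.
\item[(ii)] Each $\mathsf{gate}(\gamma^{J,\nu})$ is \emph{up to date}:
  it is at a letter of $w$, its parts are formed for $w$, and its nodes
  have the valuation $\nu[x\mapsto\rho_J(r)]$ if $\gamma=\freeze\alpha$,
  and $\nu$ otherwise.
\item[(iii)] Each node that occurs in a gate is open.
\end{enumerate}
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:faithful} and~\ref{lem:settled} below show that all gates
are always faithful and that the state is settled after each iteration.

For soundness, let $(\tau,c)$ be output in iteration $i$. By (V), the
node responsible is $\phi^{\{\tau\},\emap}$, and its gate is $c$. For
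every $\mu$, the triple $(w_i,\{\tau\},\mu)$ is a context of this node.
Hence $\val{\phi}{w_i,\{\tau\},\mu}=c$.

For completeness, consider the end of iteration $i$, where $w=w_i$. We
show by induction on $\gamma$ that \emph{every open node
$\gamma^{J,\nu}$ has the value $\bot$ in $w$}. For atomic nodes, this
holds by definition. Otherwise, by faithfulness, the node's value is the
meaning of its gate in the context $(w,J,\nu)$. By~(ii), $K^*=\{K\}$ for
each part with an interval $K$, and a slot that holds a node evaluates
to that node's value in $w$. By~(iii) and the induction hypothesis, this
value is $\bot$. Each part thus means
\[
  \tp(K)\wedge\mc(J,K)\wedge b\,,\qquad \tp(K)\to a\,,\qquad
  \adj_w(J,K)\wedge\mc(J,K)\wedge a\,,
\]
or a literal, with $\bot$ in place of the nodes. The displayed
expressions are Boolean only in the cases of Table~\ref{tab:fold}, in
which the part would have been folded. So all parts mean $\bot$, and so
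does the gate, which is a constant-free combination of them.

If $\phi$ has a Boolean value at the time point $\{\tau\}$, it follows
that $\phi^{\{\tau\},\emap}$ is not open. By~(i), it has a constant gate
and a verdict for $\tau$ has been output.
\end{proof}

It remains to establish the two invariants. We do so by going through
the algorithm's operations.

\begin{lemma}
\label{lem:faithful}
At every moment, all gates are faithful.
\end{lemma}
\begin{proof}
An initial gate is faithful by the definition of the semantics, since
$[0,\infty)^*$ consists of all letters $X\geq H$. Advancing $w$ only
removes contexts. When a gate is copied to a subinterval or to a larger
valuation, each context of the new node is a context of the old one.
Renaming nodes and forming parts anew do not affect meanings. Four
operations remain. We fix a context $(u,H,\mu)$ and show that none of
them changes the gate's meaning.

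\emph{Splitting $K$.} As $u$ refines $w$, the set $K^*$ consists of
$L^*$, $T^*$, and $R^*$, in this order. This set is empty for an omitted
piece. By distributivity, the two sides of each substitution
in~\eqref{eq:split} mean the same.

\emph{Removing $K$.} Now $K^*=\emptyset$, so $A_K$, $C_K$, and $N_K$
mean $\false$, $\true$, and $\false$. In a gate at $J\neq K$, setting
$\ptp^K$ to $\false$ turns them into exactly these constants. The only
other part that can contain $\ptp^K$ is $N_{K'}$, where $K$ was the only
letter between the time points $J$ and $K'$. Its conjunct $\neg\ptp^K$
becomes $\true=\adj_w(J,K')$, so this part is merely formed anew for $w$.

\emph{Replacing a node $m$ that is decided as $c$.} By (V), each triple
$(u,X,\mu')$ at which the slot is evaluated is a context of $m$. In each
context of $m$, the subformula of $m$ has the value $c$. This holds
because $m$ has the faithful gate $c$, or because $m$ is atomic and
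interpretations and valuations are only extended.

\emph{Simplifying.} Step (S2) applies a Boolean identity between
$\wedge$-$\vee$ expressions, which also holds over three values. For
(S1), consider a part, formed for some $v\sqsubseteq w$, that folds to a
constant as in Table~\ref{tab:fold}.
\begin{itemize}
\item[--] If $C_K$ folds to $\true$, then all conjuncts of its meaning
  are $\true$. If $A_K$ or $N_K$ folds to $\false$ because of a slot or
  of $\mc$, then all disjuncts of its meaning are $\false$.
\item[--] If $C_K$ folds to $\false$, or $A_K$ or $N_K$ folds to $\true$,
  then $K$ is a time point and $K^*=\{K\}$. The meaning is the same
  constant, since subintervals inherit Boolean values of $\mc$ and
  neighboring time points remain neighbors.
\item[--] If $\adj_v(J,K)=\false$, then $J=K$ is a time point, or a time
  point lies strictly between $J$ and $K$, or $J=K$ and $I=\{0\}$. In the
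  first two cases, $\adj_u(H,X)=\false$ for all $X\in K^*$. In the third,
  $\adj_u(H,H)=\false$, and $\mc(H,X)=\false$ for $X>H$. So $N_K$ means
  $\false$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}
\label{lem:settled}
The state is settled after \textup{\textsf{Init}} and after each
transformation has been handled.
\end{lemma}
\begin{proof}
We assume, inductively, that the state was settled before the
transformation.

(i) The gates of $\phi$ are created by \textsf{Init} and copied by (T1).
One that is at a time point is tested by \PT{} when it is created and
whenever it may have become constant.

(ii) The initial gates are up to date. In (T1), so are the refined
gates, because the pieces are blank. The other gates need no change:
Boolean values of $\mc$ are inherited, and a nonconstant part contains a
proposition with the interval $K$ if it is at $K$ or if the split
affects its conjunct $\padj$. For (T2), we saw in the previous proof that
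the affected parts disappear or are formed anew. (T3.1) has no bearing
on~(ii). (T3.2) outdates only the gates at $T$ of the quantifiers whose
register is newly defined. The pass for such a quantifier repairs all
its gates, and any later copies of them are up to date as well.

(iii) For this condition, we count each pass of (T3.2) as a step of its
own. Say that a node is \emph{checked} at some moment if it is open, or
if it is decided and \PT{} is called on it. A node that is checked, and
that stays in a gate from then until the end of the step, is open at the
end. Indeed, a call on a decided node removes it from all gates. An open
node becomes decided only by a change to its gate or by (T3.1), and
either is followed by such a call. Finally, gates are deleted only at an
interval that, by~(ii), no longer occurs.

The nodes that occur in gates before the step are open. This also covers
the nodes in the copies made at the start of (T1). It thus suffices to
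show that a node $m$ that enters a gate in another way, and stays there,
is checked at that moment or later. There are three such ways.
\begin{itemize}
\item[--] \emph{Initialization.} If $m$ is atomic, it is open, since
  $[0,\infty)$ is blank. Otherwise, its gate is created and tested later,
  since \textsf{Init} proceeds top down.
\item[--] \emph{Refinement.} Here $m$ results from moving an open node
  from $K$ to a piece of $K$. If $m$ is atomic, it is open, since the
  piece is blank. Otherwise, its gate is a copy of a nonconstant gate.
  The copy is still unchanged, since the loop proceeds top down and truth
  values move up.
\item[--] \emph{Renaming.} Here $m=m_0[x\mapsto d]$, and
  \PD$(m_0,x,d)$ is called afterwards. This call tests $m$, after copying
  $\mathsf{gate}(m_0)$ if $m$ needs a gate. The gate to be copied exists,
  because every argument $m_0$ occurred in a gate, and was hence open, at
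  the start of the pass. For the outermost calls, this is the loop
  condition. A recursive call takes its argument from the gate of the
  caller's argument. That gate existed at the start of the pass and is
  not renamed during it.\qedhere
\end{itemize}
\end{proof}

\section{Agreement with the Published Pseudocode}
\label{sec:code}

The proof is now complete. In this section, we confirm that
Section~\ref{sec:monitor} describes the published algorithm.
Figure~\ref{fig:monitor} transcribes Listings~8--13 of \citet{BKZ19},
with the test that guards each call of \PT{} moved into that procedure.
We handle one transformation, and within (T3.2) one quantifier, at a
time, as their proof also does. It remains to compare the refinement of
gates and the tests on gates.

\subsubsection*{Refinement.}

The published gates for $\until_I$ have the shape
$\bigvee_{K\geq J}(A_K\wedge\bigwedge_{J\leq M<K}C_M)$, in which some
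parts may be constants. With $K_1,K_2,\dots$ the letters from $J$ on,
this is
\begin{equation}
\label{eq:shape}
  A_{K_1}\vee\big(C_{K_1}\wedge(A_{K_2}\vee(C_{K_2}\wedge\cdots))\big)\,.
\end{equation}
By distributivity, the substitution~\eqref{eq:split} turns a subformula
$A_K\vee(C_K\wedge G)$ into
\[
  A_L\vee\big(C_L\wedge(A_T\vee(C_T\wedge(A_R\vee(C_R\wedge G))))\big)\,.
\]
It thus preserves the shape and replaces the anchor and the continuation
at $K$ by copies for the pieces from $J$ on. This is what the published
procedure \textsf{RefineUntil} does. If $G=\false$, the continuation has
been dropped, and its slot is recovered from the anchor's conjunct
$\pgap^K\to a$, as in their Example~4.2.

For $\nxt_I$, let $K^+$ be the letter after $K$. Evaluating $\adj_w$
shows that at most the following parts survive the refinement. Each is
shown with its conjunct $\padj$.
\[
\begin{array}{c|ll}
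  \text{gate at} & \multicolumn{2}{c}{\text{parts}}\\ \hline
  \text{the letter before }K & N_L:\ \ptp^L & N_T:\ \neg\ptp^L\\
  L & N_L:\ \neg\ptp^L & N_T:\ \ptp^L\\
  T & N_R:\ \ptp^R & N_{K^+}:\ \neg\ptp^R\\
  R & N_R:\ \neg\ptp^R & N_{K^+}:\ \ptp^R
\end{array}
\]
These are the four branches of the published procedure
\textsf{RefineNext}. Its last line misprints the letter after $H=R$ as
$H+2$.

\subsubsection*{Tests.}

The published tests are semantic. \textsf{Contains} asks whether a gate,
as a Boolean function of its propositions, depends on a given
proposition, and \textsf{IsBool} asks whether this function is constant.
Ours ask whether the proposition occurs in the simplified gate and
whether that gate is a constant. The answers agree, with one exception.

\begin{proposition}
\label{prop:tests}
A simplified gate depends on every proposition that occurs in it, unless
it is a gate for $\nxt_I$ or $\prv_I$ of the form
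$\ptp^K\vee\neg\ptp^K$.
\end{proposition}
\begin{proof}
A constant-free formula in which no proposition is repeated depends on
all its propositions. This covers the nontemporal gates. A gate for
$\nxt_I$ with a repetition has the form
$(\ptp^K\wedge E)\vee(\neg\ptp^K\wedge E')$, where $E$ and $E'$ are
conjunctions over disjoint sets of other propositions. It depends on all
its propositions unless both $E$ and $E'$ are empty.

For $\until_I$, we use induction on the length of~\eqref{eq:shape}. The
gate is $A_K\vee(C_K\wedge G)$, where $G$ shares no proposition with the
two parts. If $G$ is not constant, then it depends on all its
propositions, and we may treat it as a single fresh proposition. A
repetition occurs only if $K$ is a gap and both parts are present. The
gate is then
\[
  \big(\ptp^K\wedge E\wedge(\pgap^K\to a)\big)\vee
  \big((\ptp^K\to a)\wedge G\big)\,,
\]
where $E$ is a conjunction of other propositions and $a$ is a node or
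$\false$. Setting $\ptp^K$ to $\false$ leaves $G$. Setting $\ptp^K$ to
$\true$ and $a$ to $\false$ leaves $E\wedge\neg\pgap^K$. The gate thus
depends on the propositions of these two formulas and, as they differ,
on $\ptp^K$. Setting $\ptp^K$, $\pgap^K$, and $E$ to $\true$ leaves $a$.
\end{proof}

Our algorithm is therefore the published one, except that it treats
$\ptp^K\vee\neg\ptp^K$ as a nonconstant gate that contains $\ptp^K$. The
following example shows that the theorem needs this correction.

\begin{example}
Let $\phi=\nxt_{[0,\infty)}\true$, and split $[0,\infty)$ at $1$ and then
at $2$. After the first split, the gate of $\phi$ at $\{1\}$ is
$\ptp^{(1,\infty)}$. After the second, it is
$\ptp^{(1,2)}\vee\neg\ptp^{(1,2)}$. With the semantic \textsf{IsBool},
the monitor now outputs $(1,\true)$. However, the truth value of $\phi$
at $\{1\}$ is $\bot\vee\neg\bot=\bot$. The verdict is correct for every
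infinite behavior that matches the observation, but it is not
observationally sound. The same gate contradicts Lemma~5.2(2) of
\citet{BKZ19}.\exend
\end{example}

\section{Related Work}
\label{sec:related}

We first discuss work on the monitor and then the origins of the ideas in
our proof.

\subsubsection*{Out-of-order Monitoring.}

The semantics, the algorithm, and the theorem are due to \citet{BKZ19},
who build on their earlier papers \citep{BKZ15,BKZ17}. The division of
gates into anchors and continuations is also theirs, as is the conjunct
$\pgap^K\to a$. It is this conjunct that lets us give an anchor a meaning
of its own. The tool POLIMON \citep{Klaedtke24} implements the approach
and refers to the journal paper for its foundations. We know of no other
proof of the theorem for the full logic. TimelyMon \citep{RST24} also
accepts out-of-order events, and VeriMon \citep{SBKT19} has a
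machine-checked correctness proof. Both use different algorithms, for
metric first-order temporal logic.

\subsubsection*{Formula Rewriting.}

Faithfulness adapts the invariant of formula progression
\citep{BK98,RH05,TR05}, where the rewritten formula is equivalent to the
specification on every continuation of the prefix read so far. We use
refinements in place of continuations. \citet{CF16} apply rewriting to
LTL with messages that arrive out of order. The identity behind
\eqref{eq:split} is the familiar rule for composing ``until'' over
adjacent segments of a trace; see \citet{Alcan26} for a recent use in
parallel evaluation. What we add is the observation that the circuit
updates of \Mon{} are meaning-preserving rewriting steps in this sense.

\section{Conclusion}
\label{sec:concl}

We have proved that \Mon, with one necessary correction to its tests, is
observationally sound and complete for all closed \MTLd{} formulas. The
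proof does not describe which gates the monitor stores or which formula
each of them equals. It may therefore also be useful for optimized
variants of the monitor: any further operation on the state is safe if it
keeps the gates faithful and simplified and leaves the state settled.

\end{document}
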